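# Cross-validation with feature selection: what do the discarded features cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bates, Hastie and Tibshirani open their study of cross-validation with a sparse classifier for which the usual variance estimate is too small by a factor of 2.65. We ask where such a factor comes from. For $\ell_1$-penalized logistic regression with Gaussian features and a weak signal, we prove a central limit theorem with an explicit inflation factor. Without signal, the factor depends only on the number of folds and on the fraction $s/p$ of features selected. For ten folds and $s/p=1\%$ it equals 2.66. For leave-one-out it grows like $(2/\pi)\log(p/s)$, and the coverage of the naïve intervals tends to zero. We then show that the logarithm is not peculiar to the lasso. A finite-sample lower bound of the same kind holds for sparse empirical risk minimizers, convex or not, whose losses depend appreciably on discrete noise features.

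## 1 Introduction

A classifier that chooses a few features out of many has an optimistic training error, and the optimism grows with the number of features searched. Cross-validation (CV), with the selection repeated inside each fold, removes this bias. One might then hope that the discarded features play no further role. We show that they reappear in the variance. For the lasso we compute their effect exactly, and for a broad class of other learners we prove that it is unavoidable.

### 1.1 A numerical illustration

Bates et al. (2021) fit an $\ell_1$-penalized logistic regression with $n=90$ and $p=1000$. With ten folds, the naïve 90% intervals miss 31% of the time, and the true variance is about 2.65 times its naïve estimate. Their theory for least squares does not address these numbers.

Table 1 evaluates our formula (3) for the variance ratio when there is no signal. Selecting 10 of 1000 features gives a ratio of 2.66 and a miscoverage of 31%. This agreement is only suggestive: their example has a small sample and a strong signal, and the number of selected features is not reported. However, the ten-fold values change little across two orders of magnitude in $s/p$.

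| Fraction selected, $s/p$ | 10% | 5% | 2% | 1% | 0.1% |
|---|---|---|---|---|---|
| Variance ratio, $K=2$ folds | 1.20 | 1.12 | 1.06 | 1.03 | 1.00 |
| Variance ratio, $K=10$ | 2.26 | 2.40 | 2.56 | 2.66 | 2.88 |
| Variance ratio, $K\to\infty$ | 3.04 | 3.45 | 4.01 | 4.43 | 5.83 |
| Miscoverage, $K=10$ | 27% | 29% | 30% | 31% | 33% |

*Table 1: Limiting behavior of the naïve intervals, computed from (3) with $\kappa=1$. The nominal miscoverage is 10%.*

### 1.2 Related work

The naïve standard error ignores covariances between held-out losses (Bengio and Grandvalet, 2004). For sufficiently stable algorithms this is asymptotically harmless (Bayle et al., 2020). The required stability can fail when two soft-thresholding fits are compared (Bayle et al., 2025). Beyond the stable case, Fava (2026) proves normality under a locality condition, Park and Lee (2026) study dense logistic models, and Pintelas (2026) computes the inflation for ridge regression and other dense regression estimators when $p$ is proportional to $n$. The effect studied here is different, since it persists when $p/n\to0$.

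A second line of work concerns worst cases. Nachum et al. (2026) show that every empirical risk minimizer has mean squared error at least of order $\sqrt K/n$ for some distribution. The closest work to ours is Du et al. (2026). They find the largest possible inflation, which is of order $K$, and show that choosing the best of at most $e^{K/2}$ suitable given models attains this order. In that limit, the numbers of folds and models are fixed. We obtain an exact law for the lasso as the dimension grows, and a finite-sample bound for learners that search over subsets of features.

Our lower bound uses the Hoeffding decomposition, which Pintelas (2026) and Du et al. (2026) also apply to CV. The former expresses the inflation through interaction orders and "swap correlations," which in general have either sign. We show that risk minimization controls the signs and that sparsity forces high orders. The second step adapts the hypercontractive method of Kahn et al. (1988), whose connection with unusually concentrated optima is developed by Chatterjee (2014).

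### 1.3 Our contribution

First, we find the limiting distribution of the CV misclassification rate for the logistic lasso, with few or moderately many folds (Theorem 1) and with leave-one-out (Theorem 2). Second, we relate the error of CV to the minimized training objective (Proposition 1) and deduce a lower bound for general sparse minimizers (Theorem 3). For one-feature classifiers fit to noise, this bound is sharp and shows that leave-one-out is no more accurate than the training error, up to a constant (Corollary 2).

## 2 Setting and notation

The observations $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. They are divided into fixed folds $I_1,\dots,I_K$ of size $m=n/K$, so each model is trained on $N=n-m$ points. Let $e_i$ be the held-out loss of observation $i$, and put
$$
\widehat{\mathrm{Err}}=\frac1n\sum_i e_i,\qquad \widehat{\mathrm{se}}^2=\frac1{n(n-1)}\sum_i(e_i-\widehat{\mathrm{Err}})^2 .
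$$
The naïve interval is $\widehat{\mathrm{Err}}\pm z\,\widehat{\mathrm{se}}$ for a normal quantile $z$.

Our target is $\mathrm{Err}_{\text{k-fold}}$, the average true error of the $K$ fitted models. If $\Delta_i$ denotes $e_i$ minus its conditional mean given the corresponding training set, then
$$
\widehat{\mathrm{Err}}-\mathrm{Err}_{\text{k-fold}}=\bar\Delta:=\frac1n\sum_i\Delta_i .
$$
When $Y$ is a fair coin independent of $X$, every classifier has error $1/2$. In that case our target coincides with both $\mathrm{Err}$ and $\mathrm{Err}_{XY}$ of Bates et al. (2021).

We write $g$ for a standard normal variable, $\bar\Phi(t)=P(g>t)$, and $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$ may change from line to line.

## 3 How much too narrow are the naïve intervals?

### 3.1 The inflation factor

Suppose that $X_i\sim\mathcal N(0,I_p)$, $Y_i\in\{-1,1\}$, and $P(Y_i=1\mid X_i)=1/(1+e^{-X_i^\top\theta})$. On each training set we minimize
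$$
\sum_i\log\big(1+e^{-Y_iX_i^\top\vartheta}\big)+\frac{t\sqrt N}{2}\|\vartheta\|_1, \tag{1}
$$
taking the minimizer of least norm. We classify by the sign of $x^\top\hat\vartheta$, predicting $1$ at zero, and use 0-1 loss.

The penalty is scaled so that $t$ acts as a threshold on the $z$-score of a feature. The expected number of $p$ null scores exceeding it in absolute value is $s=2p\bar\Phi(t)$. All parameters may depend on $n$, subject to
$$
t\ge1,\quad n^a\le s\le n^{1-a},\quad \log p\le n^{o(1)},\quad \|\theta\|^2\le n^{-a},\quad |J|=O(1), \tag{2}
$$
where $J$ is the support of $\theta$ and $a\in(0,1/2)$ is fixed.

Let $\eta(x)=\operatorname{sign}(x)(|x|-t)_+$, applied coordinatewise to vectors. Define
$$
\mu=\mathbb E\,\eta(g)^2,\qquad \beta=\eta\big(\sqrt N\,\mathbb E[Y_1X_1]\big),\qquad v^2=\|\beta\|^2+(p-|J|)\mu,\qquad \kappa=\frac{(p-|J|)\mu}{v^2}.
$$
To first order, $\kappa$ is the share of the squared norm of the fitted coefficients that falls on noise features. It equals one when $\theta=0$. The *inflation factor* is
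$$
V=1+\frac2\pi\,\kappa\,\Lambda(K,t),\qquad \Lambda(K,t)=\frac{P(|g|>t,\ |g'|>t)}{\mathbb E(|g|-t)_+^2}, \tag{3}
$$
where $(g,g')$ is standard bivariate normal with correlation $(K-2)/(K-1)$.

**Theorem 1.** *Assume (2) and $2\le K\le n^{o(1)}$. Then*
$$
\frac{\widehat{\mathrm{Err}}-\mathrm{Err}_{\text{k-fold}}}{\sqrt V\ \widehat{\mathrm{se}}}\ \xrightarrow{d}\ \mathcal N(0,1).
$$
*In particular, the naïve interval has miscoverage $2\bar\Phi(z/\sqrt V)+o(1)$.*

The numerator of $\Lambda$ is the chance that a noise feature clears the threshold in both of two training sets. The denominator is its mean squared coefficient, on the $z$-score scale. Features that clear a high threshold do so only narrowly. Since the classifier ignores the overall scale of its coefficients, these narrow margins make it very sensitive to the data.

### 3.2 Dependence on the penalty and the number of folds

**Corollary 1.** *For $t\ge1$:*

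1. *$\Lambda(K,t)$ increases with $K$, and its limit as $K\to\infty$ increases with $t$.*
2. *If $p/s\to\infty$ and $\log(p/s)/K\to x\in[0,\infty)$, then $\Lambda\sim2\bar\Phi(\sqrt x)\log(p/s)$.*
3. *$\Lambda(K,t)\le Ct^2e^{-t^2/(4K-6)}$. Hence $V\to1$ if $K$ is fixed and $p/s\to\infty$.*

There is thus a transition when $K$ is of order $\log(p/s)$. With fewer folds, different training sets select mostly different features. With more folds, they select mostly the same ones.

**Remark 1.** Bates et al. (2021) suggest that a larger $n/p$ and stronger regularization should improve the naïve intervals. Neither need help. If $\theta=0$ and $t,K$ are fixed, then (2) forces $n/p\to\infty$, yet $V$ is a constant larger than one. Moreover, the ten-fold row of Table 1 worsens as the penalty increases.

**Remark 2.** Setting $\kappa=1$ in (3) gives a correction that requires no additional fits. Under the assumptions of Theorem 1, the widened intervals have at least nominal limiting coverage, with equality when $\kappa\to1$.

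### 3.3 Leave-one-out

Leave-one-out requires a separate argument, because small approximation errors can accumulate over $n$ folds.

**Theorem 2.** *Assume (2), with $\theta=0$, $s\le n^{1/5}$ and $p/s\to\infty$. For $K=n$,*
$$
\frac{\widehat{\mathrm{Err}}-1/2}{\sqrt{(2/\pi)\log(p/s)}\ \widehat{\mathrm{se}}}\ \xrightarrow{d}\ \mathcal N(0,1).
$$
*The coverage of the naïve interval therefore tends to zero at every nominal level.*

## 4 Can another sparse learner do better?

### 4.1 A relationship with the training error

From now on $K=n$. Let $\ell_i(\vartheta)\in[0,1]$ be the loss of rule $\vartheta$ on observation $i$. The learner minimizes the sum of these losses over its training set, plus a fixed penalty $\mathrm{pen}(\vartheta)$. We assume that measurable minimizers exist. Let $\hat\vartheta$ be the full-sample fit, and define
$$
F=\sum_i\ell_i(\hat\vartheta)+\mathrm{pen}(\hat\vartheta),\qquad
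\omega=\mathbb E\Big[\widehat{\mathrm{Err}}-\frac1n\sum_i\ell_i(\hat\vartheta)\Big],\qquad
\sigma^2=\frac1n\sum_i\mathbb E\Delta_i^2 .
$$
Here $\omega$ is the optimism of the training error, and $\sigma^2/n$ would be the variance of $\bar\Delta$ if its terms were uncorrelated. Let $\mathbb E_i$ integrate out observation $i$, and write $D_if=f-\mathbb E_if$.

**Proposition 1.** *We have*
$$
\frac1n\sum_i\mathbb E(\Delta_i-D_iF)^2\le\omega,\qquad |\operatorname{cov}(\bar\Delta,F)-\sigma^2|\le\omega. \tag{4}
$$
*Consequently, $\mathbb E\bar\Delta^2\cdot\operatorname{var}(F/n)\ge(\sigma^2-\omega)_+^2/n^2$.*

The argument is short, so we include it here. The remaining proofs are in Appendix A.

*Proof.* Let $F_{-i}$ be the minimum without observation $i$. Evaluating each objective at the minimizer of the other gives the standard inequalities $\ell_i(\hat\vartheta)\le F-F_{-i}\le e_i$. Hence $\varepsilon_i=e_i-(F-F_{-i})$ lies in $[0,1]$, and $n^{-1}\sum_i\mathbb E\varepsilon_i\le\omega$. Since $\Delta_i-D_iF=D_i\varepsilon_i$, the first claim follows. Next, $\mathbb E[\Delta_iF_{-i}]=0$, so $\mathbb E[\Delta_iF]=\mathbb E\Delta_i^2-\mathbb E[\Delta_i\varepsilon_i]$. This gives the second claim because $|\Delta_i|\le1$. The last is Cauchy–Schwarz. ∎

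When the optimism is small, a highly concentrated training objective therefore forces a noisy CV estimate. Searching many features produces such concentration: the maximum of $p$ independent standard normals has variance of order $1/\log p$.

### 4.2 A general lower bound

Suppose that $p\ge2$ of the features are *noise features*. By this we mean that they are i.i.d. and jointly independent of the response and the remaining features. Each takes finitely many values, at least two, and every value has probability at least $\alpha$. The response and the finitely many remaining features may have any joint distribution.

**Definition 1 (Sparse minimizer).** A learner as in Section 4.1 is an *$s$-sparse minimizer* if the following hold.

- Each rule uses a specified set of at most $s$ features, and the minimum over the rules with a given set is attained.
- The class of rules and the penalty are invariant under permutations of the noise features.
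- Ties are broken first by a fixed total order on the multisets of training columns used, and then by any deterministic rule.

Examples include best-subset selection and optimal decision trees of bounded size. We measure the influence of the noise features by
$$
\tau^2=\frac1n\sum_i\mathbb E\operatorname{var}\big(e_i\mid\text{all data except the noise features of observation }i\big).
$$

**Theorem 3.** *There are $c,C>0$, depending only on $\alpha$, with the following property. Suppose that $p\ge Cs\log p$ and $\log p\le\alpha(n-1)$. Then every $s$-sparse minimizer satisfies*
$$
\mathbb E\bar\Delta^2\ge c\,h\,\frac{\mathcal L}{n},\qquad
\mathbb E|\bar\Delta|\ge c\,h\sqrt{\frac{\mathcal L}{n}},
$$
*where $\mathcal L=\log\dfrac{p}{s\log p}$ and $h=\dfrac{\tau^2}2-\omega-\dfrac1p$.*

Thus, when the optimism is small, the loss variance due to noise features is multiplied by a logarithm. The bound on the absolute error is the more informative one, since for discontinuous learners rare ties can dominate the mean squared error (Nachum et al., 2026).

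**Corollary 2.** *Let $Y$ and all $p\ge2$ features be independent fair signs. Minimize the training misclassification rate over signed majority votes of an odd number of features, at most $s$, breaking ties as above. If $p\ge Cs\log p$ and $s\log(3p)\le n/200$, then*
$$
c\sqrt{\mathcal L/n}\ \le\ \mathbb E\big|\widehat{\mathrm{Err}}-\tfrac12\big|\ \le\ 2\omega\ \le\ \sqrt{2s\log(3p)/n}.
$$

For fixed $s$, the error of leave-one-out is therefore of the same order as the selection bias that it removes. This complements the results of Kearns and Ron (1999), who show that leave-one-out is not much worse than the training error. If $\log p$ is a small multiple of $n$, leave-one-out is inconsistent here, whereas $K$-fold CV has mean squared error at most $K/(4n)$.

## 5 Discussion

In the settings studied here, the accuracy of the naïve standard error is governed by how selective the learner is, how much of its fit is noise, and how many folds are used. The ratio $n/p$ does not enter the inflation factor.

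Our exact results assume independent Gaussian features, a weak signal, a prespecified penalty and no intercept. They do not cover polynomially many folds short of leave-one-out. Theorem 3 allows any signal, but requires discrete noise features and the same loss for fitting and evaluation. Correlated features and penalties tuned on the data are the most important remaining cases.

## Appendix A: Proofs

### A.1 Reduction to soft-thresholding

The normal hazard rate is increasing and lies between $x$ and $x+1$ for $x\ge0$. It follows that, for $t\ge1$,
$$
\frac{cs}{pt^2}\le\mu\le\frac{2s}{pt^2},\qquad \mathbb E\eta(g)^4\le\frac{24s}p,\qquad \bar\Phi(t-1/t)\le e^2\bar\Phi(t). \tag{5}
$$
As $t\to\infty$, the law of $t(|g|-t)$ given $|g|>t$ converges, with all moments, to the standard exponential. Thus $\mu\sim2s/(pt^2)$ and $\log(p/s)\sim t^2/2$. Under (2), $t\le n^{o(1)}$.

Call $\xi_n$ *polynomially small* if $P(|\xi_n|>n^{-c})\le n^{-c}$ for some $c>0$ and all large $n$.

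Put $W_i=Y_iX_i$. Its density with respect to $\mathcal N(0,I_p)$ is $1+\tanh(\theta^\top w/2)$. Its coordinates outside $J$ are therefore standard normal and independent of those in $J$. Stein's lemma gives $\|\mathbb EW_i\|\le\|\theta\|/2$.

For a training set, let $Z=N^{-1/2}\sum_iW_i$ and $b=\sqrt N\vartheta/2$. Up to an additive constant, (1) equals
$$
L(b)=H(b)-Z^\top b+t\|b\|_1,\qquad H(b)=\sum_i\log\cosh\big(W_i^\top b/\sqrt N\big).
$$
Since $\cosh$ is even, we may replace $W_i$ by $X_i$ in $H$. Let $\hat b$ be the fitted minimizer.

**Lemma 1.** *Under (2), for any $2\le K\le n$, the ratio $\|\hat b-\eta(Z)\|/\|\eta(Z)\|$ is polynomially small.*

*Proof.* Put $b^*=\eta(Z)$, $\nu=\|b^*\|$, $A=\{j:|Z_j|>t-1/t\}$ and $R=n^{1/2-a/4}$. By (5),
$$
\mathbb E|A|\le|J|+e^2s,\qquad \mathbb E\nu^2\le2s+|J|+N\|\theta\|^2/4.
$$
Also $P(\nu=0)\le(1-s/p)^{p-|J|}$. Hence $|A|\le R^2$ and $0<t\nu\le R$, except with probability $n^{-c}$.

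Let $\mathcal T=\{b:\|b\|\le2,\ \|b\|_1\le3R\}$, whose Gaussian width $w$ is at most $CR\sqrt{\log p}$. Let $q=2+a$, and let $\mathbf X$ be the Gaussian training matrix. The matrix deviation inequality and Chevet's inequality (Vershynin, 2018, Theorems 9.1.1 and 8.7.1) give
$$
\mathbb E\sup_{\mathcal T}\big|\|\mathbf Xb\|-\sqrt N\|b\|\big|\le Cw,\qquad
\mathbb E\sup_{\mathcal T}\|\mathbf Xb\|_q\le C(w+N^{1/q}).
$$
The last bound is $O(N^{1/q})$, because $1/q>1/2-a/4$. Since $0\le x^2/2-\log\cosh x\le|x|^q$,
$$
\sup_{b\in\nu\mathcal T}\frac{|H(b)-\|b\|^2/2|}{\nu^2}
\le\sup_{\mathcal T}\Big|\frac{\|\mathbf Xb\|^2}N-\|b\|^2\Big|+\Big(\frac{R^2}N\Big)^{a/2}\sup_{\mathcal T}\frac{\|\mathbf Xb\|_q^q}N .
$$
By Markov's inequality the right side is polynomially small. We work on the event that it is at most $\epsilon=n^{-c}\le1/6$.

Define $Q(b)=\|b\|^2/2-Z^\top b+t\|b\|_1$. Then
$$
Q(b)-Q(b^*)=\tfrac12\|b-b^*\|^2+\sum_j\big\{t|b_j|-(Z_j-b_j^*)b_j\big\}\ge\tfrac12\|b-b^*\|^2+\frac{\|b_{A^c}\|_1}{t}.
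$$
On the convex set $\mathcal B=\{Q\le Q(b^*)+3\epsilon\nu^2\}$ we thus have $\|b\|\le2\nu$, $\|b_A\|_1\le2\nu R$ and $\|b_{A^c}\|_1\le\nu R$. So $\mathcal B\subset\nu\mathcal T$, and $|L-Q|\le\epsilon\nu^2$ on $\mathcal B$. It follows that $L>L(b^*)$ on the boundary of $\mathcal B$. By convexity $\hat b\in\mathcal B$, which gives $\|\hat b-b^*\|\le\sqrt{6\epsilon}\,\nu$. ∎

### A.2 Proof of Theorem 1

Let $T=-2\sqrt n\,\bar\Delta$ and $\gamma=\sqrt{2/\pi}$. We write $T=K^{-1/2}\sum_kT_k$, where $T_k=-2m^{-1/2}\sum_{i\in I_k}\Delta_i$. Since $K\le n^{o(1)}$, we may change each $T_k$ by $O(n^{-c})$ in $L^2$.

**Step 1: Gaussian data and soft-thresholding.** Let $Z^{(k)}$ and $\hat b_k$ be the score and fit without fold $k$. Let $\tilde b_k$ equal $\beta$ on $J$ and $\eta(Z^{(k)})$ elsewhere. By (5),
$$
\mathbb E\|\tilde b_k-\eta(Z^{(k)})\|^2\le|J|,\qquad
\mathbb E\Big(\frac{\|\tilde b_k\|^2}{v^2}-1\Big)^2\le\frac{24s}{v^4}\le n^{-a+o(1)}. \tag{6}
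$$
Put $u_k=\tilde b_k/\|\tilde b_k\|$, using a fixed unit vector if $\tilde b_k=0$. Let $\phi_k$ be the angle between $u_k$ and $\hat b_k$, with $\phi_k=\pi$ if $\hat b_k=0$. Lemma 1 and (6) give $\mathbb E\phi_k=O(n^{-c})$.

Independently for each $i$, couple $W_i$ with $W_i^0\sim\mathcal N(0,I_p)$ so that they agree outside $J$ and $P(W_i\ne W_i^0)\le\|\theta\|/4$. For $i\in I_k$, set $g_i=u_k^\top W_i^0$. Given the training set, $1-2e_i$ differs from $\operatorname{sign}(g_i)$ with probability at most $\|\theta\|/4+\phi_k/\pi$. The variables $-2\Delta_i-\operatorname{sign}(g_i)$ are the conditionally centered differences, and they are conditionally independent within the fold. We may therefore replace $T_k$ by $m^{-1/2}\sum_{i\in I_k}\operatorname{sign}(g_i)$.

**Step 2: separating the linear part.** Write $\operatorname{sign}(x)=\gamma x+\psi(x)$ and $G_k=m^{-1/2}\sum_{i\in I_k}W_i^0$. The linear part of $T_k$ is $\gamma G_k^\top u_k$. Since $G_k$ is independent of $\tilde b_k$, (6) allows us to replace it by $\gamma G_k^\top\tilde b_k/v$.

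Each $u_k$ is a function of $G=(G_1,\dots,G_K)$, and the within-fold residuals of the $W_i^0$ are independent of $G$. Define
$$
g_i'=g_i-\bar g_k+\xi_k/\sqrt m,\qquad i\in I_k,
$$
where $\bar g_k$ is the fold mean and the $\xi_k$ are fresh standard normals. Then $g_1',\dots,g_n'$ are i.i.d. standard normal and independent of $G$.

Within a fold, the $g_i$ are also i.i.d. standard normal. They are jointly Gaussian with the $g_l'$ of that fold, with covariance $\delta_{il}-1/m$. For standard normals with correlation $\rho$, the covariance of their images under $\psi$ is $\chi(\rho)=\gamma^2(\arcsin\rho-\rho)$. Therefore
$$
\mathbb E\Big[m^{-1/2}\sum_{i\in I_k}\{\psi(g_i)-\psi(g_i')\}\Big]^2
=2\big\{\chi(1)-\chi(1-\tfrac1m)-(m-1)\chi(-\tfrac1m)\big\}=O(m^{-1/2}).
$$
We conclude that
$$
T=\frac\gamma v\Big(\frac{\beta^\top\sum_kG_k}{\sqrt K}+\sum_{j\notin J}U_j\Big)+\frac1{\sqrt n}\sum_i\psi(g_i')+o_P(1), \tag{7}
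$$
where $U_j=K^{-1/2}\sum_kG_{kj}\,\eta(Z_j^{(k)})$. The term involving $\beta$, the $U_j$ and the $\psi(g_i')$ are mutually independent and centered.

**Step 3: the variance.** For $j\notin J$, we have $Z_j^{(k)}=(K-1)^{-1/2}\sum_{l\ne k}G_{lj}$. Applying Stein's lemma in $G_{1j}$ and in $G_{2j}$ gives
$$
\mathbb E\big[G_{1j}\eta(Z_j^{(1)})\,G_{2j}\eta(Z_j^{(2)})\big]=\frac{P(|Z_j^{(1)}|>t,\ |Z_j^{(2)}|>t)}{K-1}.
$$
Thus $\mathbb EU_j^2=\mu(1+\Lambda)$, and the sum in (7) has variance $\gamma^2(1+\kappa\Lambda)+1-\gamma^2=V\ge1$. The term involving $\beta$ is Gaussian. By Minkowski's inequality and (5), $\sum_j\mathbb E(U_j/v)^4\le72K^2s/v^4\to0$. Lyapunov's theorem now gives $T/\sqrt V\to\mathcal N(0,1)$.

Finally, every classifier has error $1/2+O(\|\theta\|)$, and $\mathbb E\bar\Delta^2\le K/(4n)$. So $\widehat{\mathrm{Err}}\to1/2$ in probability. Since $\widehat{\mathrm{se}}^2=\widehat{\mathrm{Err}}(1-\widehat{\mathrm{Err}})/(n-1)$, we get $2\sqrt n\,\widehat{\mathrm{se}}\to1$. ∎

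### A.3 Proof of Corollary 1

Let $\rho=(K-2)/(K-1)$. By Mehler's formula, the numerator of $\Lambda$ is a power series in $\rho$ with nonnegative coefficients. As $K\to\infty$, $\Lambda$ tends to $1/\mathbb E[(|g|-t)^2\mid|g|>t]$. This increases with $t$ because the hazard rate is increasing.

For the second claim, which is the limit of Hüsler and Reiss (1989), write $g'=\rho g+\sqrt{1-\rho^2}\,\xi$. Given $g>t$, the variable $t(g'-t)$ converges in law to $E-2x+2\sqrt x\,\xi$, where $E$ is standard exponential and independent of $\xi$. Also $P(g'<-t\mid g>t)\to0$. Hence
$$
P(|g'|>t\mid|g|>t)\to\mathbb E\min\big(1,e^{2\sqrt x\xi-2x}\big)=2\bar\Phi(\sqrt x).
$$
The claim follows since $s/(p\mu)\sim\log(p/s)$.

For the third claim, if $|g|$ and $|g'|$ both exceed $t$, then $|g+g'|$ or $|g-g'|$ exceeds $2t$. The numerator is therefore at most $4\bar\Phi\big(t\sqrt{2/(1+\rho)}\big)\le4\bar\Phi(t)e^{-t^2/(4K-6)}$. Now apply (5). ∎

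### A.4 Proof of Theorem 2

Here the $W_i$ are standard normal, $N=n-1$, and $s/v^2\sim t^2/2\sim\log(p/s)$. Put $\sigma_i=\operatorname{sign}(W_i^\top\hat b_i)$, with $\operatorname{sign}(0)=0$, and $T=n^{-1/2}\sum_i\sigma_i$. Each fit vanishes with probability at most $e^{-s}$, so $T=-2\sqrt n\,\bar\Delta$ with probability tending to one. We bound $\mathbb ET^2$ from above, and then find an asymptotically normal statistic that accounts for almost all of this bound.

**Step 1: the effect of one training point.** Set $M=\log(np)$, $Z=N^{-1/2}\sum_{i\ge3}W_i$ and $S=\{j:|Z_j|>t-n^{-1/6}\}$. By Gaussian tail bounds and Bernstein's inequality, the following hold with probability $1-o(1/n)$:
$$
\max_{i\ge3}\|W_i\|_\infty\le M,\qquad \max_{j,l}\Big|\frac1N\sum_{i\ge3}W_{ij}W_{il}-\delta_{jl}\Big|\le\frac M{\sqrt n},
$$
$$
|S|=(1+o(1))s,\qquad \|\eta(Z)\|=(1+o(1))v .
$$
Fix such $W_3,\dots,W_n$. Let $H_w$ and $b(w)$ be the function $H$ and the fit for the training set $(w,W_3,\dots,W_n)$.

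Suppose that $\|w\|_\infty\le M$. On the ball $\|b\|_1\le n^{1/4}$, the bound $|1-\operatorname{sech}^2x|\le x^2$ shows that every entry of $\nabla^2H_w-I$ is at most $n^{-1/2+o(1)}$ in absolute value. Thus $\|\nabla H_w(b)-b\|_\infty\le n^{-1/4+o(1)}$. The map
$$
b\mapsto\eta\big(Z+w/\sqrt N+b-\nabla H_w(b)\big)
$$
therefore sends this ball to vectors supported on $S$ and within Euclidean distance $o(1)$ of $\eta(Z)$. Such vectors have $\ell_1$ norm $O(s)$, so they lie in the ball. Brouwer's theorem gives a fixed point, and the fixed-point equation is the optimality condition.

This minimizer is unique. Indeed, all minimizers have the same fitted values, and the subgradient inequalities are strict outside $S$. Moreover, the objective is $(1-o(1))$-strongly convex on the part of the ball supported on $S$.

On that same set, the difference between the objectives for $w$ and $w'$ has Lipschitz constant at most $(1+o(1))\|w_S-w_S'\|/\sqrt N$. To see this, note that $w$ contributes the gradient $\{\tanh(w^\top b/\sqrt N)-1\}w_S/\sqrt N$, and that $\|b\|\|w_S\|/\sqrt N\to0$ uniformly. Strong convexity now gives
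$$
\|b(w)-b(w')\|\le(1+o(1))\frac{\|w_S-w_S'\|}{\sqrt N}\qquad\text{for }\|w\|_\infty,\|w'\|_\infty\le M. \tag{8}
$$

**Step 2: the variance bound.** Put $b=b(0)$ and $u=b/\|b\|$. Let $d(w)=b(w)-b$ on the cube $\|w\|_\infty\le M$, and $d(w)=0$ elsewhere. For $i=1,2$, let $\zeta_i=\sigma_i-\operatorname{sign}(W_i^\top b)$. Integrating over $W_1$ or $W_2$ shows, as in Kumar et al. (2013), that
$$
\mathbb E[\sigma_1\sigma_2]=\mathbb E[\zeta_1\zeta_2]\le4P(\zeta_1\zeta_2\ne0).
$$

Write $W_i=g_iu+W_i^\perp$ with $W_i^\perp$ orthogonal to $u$. All of $W_1,W_2,W_1^\perp,W_2^\perp$ lie in the cube with probability $1-o(1/n)$. On this event, $\zeta_1\ne0$ requires $g_1\|b\|$ to lie between $0$ and $-W_1^\top d(W_2)$, and symmetrically for $\zeta_2$.

If both are nonzero, (8) first gives $|g_1|,|g_2|\le n^{o(1)}\sqrt{s/n}$. A second application gives
$$
|W_1^\top d(W_2)-B_1|\le\epsilon:=n^{o(1)}s/n,\qquad B_1=(W_1^\perp)^\top d(W_2^\perp),
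$$
and likewise for $B_2$, defined by exchanging indices. Thus $g_i$ lies in an interval of length $(|B_i|+2\epsilon)/\|b\|$ determined by $W_1^\perp,W_2^\perp$.

The variables $g_1,g_2$ are independent standard normals, independent of those two vectors. Also $\mathbb EB_i^2\le(1+o(1))s/N$ by (8), and $\epsilon^2=o(s/N)$. Hence
$$
P(\zeta_1\zeta_2\ne0)\le\frac{\mathbb E(|B_1|+2\epsilon)(|B_2|+2\epsilon)}{2\pi\|b\|^2}+o(1/n)\le\frac{(1+o(1))s}{2\pi Nv^2}.
$$
Averaging over $W_3,\dots,W_n$, we obtain
$$
\mathbb ET^2\le1+N\,\mathbb E[\sigma_1\sigma_2]\le(1+o(1))\gamma^2s/v^2. \tag{9}
$$

**Step 3: a matching normal statistic.** Take a smooth $f_0$ with compact support in $(0,\infty)$ and $\int_0^\infty f_0(y)^2e^{-y}dy=1$. Put $f(x)=f_0(t(|x|-t))$. Let $Z'=N^{-1/2}\sum_{i\ge2}W_i$ and $Z''=Z'+W_1/\sqrt N$, and define
$$
G=s^{-1/2}\sum_j\{f(Z_j'')-\mathbb Ef(Z_j'')\}.
$$
The terms in braces are independent and uniformly bounded, and $\mathbb EG^2\to1$ by the exponential limit following (5). Hence $G\to\mathcal N(0,1)$.

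By symmetry, and because $\mathbb E[\sigma_1\mid W_2,\dots,W_n]=0$,
$$
\mathbb E[TG]=\sqrt{n/s}\ \mathbb E\Big[\sigma_1\sum_j\{f(Z_j'')-f(Z_j')\}\Big].
$$
Expand each difference to first order. Its remainder is at most $Ct^2W_{1j}^2/N$, and vanishes unless $|Z_j'|>t-M/\sqrt N$ or $|W_{1j}|>M$. The remainders therefore contribute at most $n^{o(1)}\sqrt{s/n}=o(1)$. Integrating the linear term over $W_1$ gives
$$
\mathbb E[TG]=\gamma\sqrt{\frac n{Ns}}\ \mathbb E[\hat u^\top f'(Z')]+o(1),
$$
where $\hat u=\hat b_1/\|\hat b_1\|$, interpreted as zero if $\hat b_1=0$.

Lemma 1 and (6) give $\mathbb E\|\hat u-\eta(Z')/v\|^2\to0$, while $\mathbb E\|f'(Z')\|^2\le Ct^2s$. Replacing $\hat u$ by $\eta(Z')/v$ thus changes the expression by $o(t)$. Furthermore,
$$
\frac ps\,\mathbb E[\eta(g)f'(g)]\to\int_0^\infty yf_0'(y)e^{-y}dy=\int_0^\infty(y-1)f_0(y)e^{-y}dy=:I.
$$
So $\mathbb E[TG]=(I+o(1))\gamma\sqrt s/v$. Together with (9), this yields
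$$
\limsup_n\ \mathbb E\Big(\frac{vT}{\gamma\sqrt s}-G\Big)^2\le2-2I.
$$
Since $\int_0^\infty(y-1)^2e^{-y}dy=1$, we can choose $f_0$ with $I$ arbitrarily close to one. Hence $vT/(\gamma\sqrt s)\to\mathcal N(0,1)$. Finally, (9) implies $\widehat{\mathrm{Err}}\to1/2$, and so $2\sqrt n\,\widehat{\mathrm{se}}\to1$. ∎

### A.5 Proof of Theorem 3

Let $\delta=34s\log p/p$. Fix a leave-one-out training set. Let $q_j$ be the conditional probability that noise feature $j$ is selected, given all the training data outside column $j$.

**Lemma 2.** *$P(\max_jq_j>\delta)\le2/p$.*

*Proof.* Condition on the training responses and the non-noise features. The *score* of a feature set is the pair consisting of its minimal objective and its multiset of training columns, ordered lexicographically. A set with no rules has objective $+\infty$. The learner selects a set of least score among those of size at most $s$.

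Fix $j$, and let $\mathcal C$ be the other noise features. Let $\varphi^*$ be the least score of a set omitting $j$. For $\mathcal C'\subset\mathcal C$, let $\varphi_{\mathcal C'}(x)$ be the least score of a set that contains $j$, with its column replaced by $x$, and whose other noise features lie in $\mathcal C'$. Write $P_x$ for probability over a fresh noise column $x$.

Selection of $j$ requires $\varphi_{\mathcal C}(x)\le\varphi^*$. Equality forces $x$ to be one of the at most $s$ columns recorded in $\varphi^*$, and each has probability at most $(1-\alpha)^{n-1}\le1/p$. Thus $q_j\le q+s/p$, where $q=P_x(\varphi_{\mathcal C}(x)<\varphi^*)$.

Choose $B\subset\mathcal C$ uniformly at random, of size $k=\lfloor p/(4s)\rfloor\ge p/(8s)$. Put $q'=P_x(\varphi_{\mathcal C\setminus B}(x)<\varphi^*)\le q$. For each $x$, a set attaining $\varphi_{\mathcal C}(x)$ meets $B$ with probability at most $(s-1)k/(p-1)\le1/4$. Hence $\mathbb E_B(q-q')\le q/4$, and $q'\ge q/2$ with conditional probability at least $1/2$.

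Now condition instead on $B$ and on the columns in $\mathcal C\setminus B$. By permutation invariance, each column $x_l$ with $l\in B$ satisfies $\varphi_{\mathcal C\setminus B}(x_l)\ge\varphi^*$. So $q'>y$ implies
$$
P_x\big(\varphi_{\mathcal C\setminus B}(x)<\varphi_{\mathcal C\setminus B}(x_l)\big)>y\qquad\text{for every }l\in B.
$$
For $y\in(0,1)$, these $k$ events are independent, and each has probability at most $1-y$. Therefore $P(q>2y)\le2P(q'>y)\le2e^{-ky}$. Take $y=2\log p/k$ and sum over $j$. ∎

We now use the Hoeffding decomposition, which writes a function of independent variables as a sum of orthogonal components indexed by subsets of those variables. Our variables are the individual noise entries, together with the non-noise part of each observation. Let $\Pi$ project onto the components that involve more than $L$ observations, where $L$ is the largest integer satisfying
$$
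(3/\sqrt\alpha)^L\sqrt\delta\le1/2.
$$
If $C$ is large enough, then $L\ge\max(1,c\mathcal L)$.

**Lemma 3.** *$n^{-1}\sum_i\mathbb E(\Pi\Delta_i)^2\ge\tau^2/2-1/p$.*

*Proof.* On a product of finite probability spaces whose atoms have mass at least $\alpha$, every function $f$ of degree at most $L$ satisfies $\|f\|_4^2\le(3/\sqrt\alpha)^L\|f\|_2^2$ (O'Donnell, 2014, Theorem 10.21). Suppose that $f$ is any function supported on a set of probability $q$, and let $f^{\le L}$ be its part of degree at most $L$. Hölder's inequality gives $\|f^{\le L}\|_2^2\le q^{1/4}\|f\|_2\|f^{\le L}\|_4$. Hence
$$
\|f^{\le L}\|_2^2\le\min\big\{1,(3/\sqrt\alpha)^L\sqrt q\big\}\,\|f\|_2^2. \tag{10}
$$

Fix $i$. Given all other data, reveal the noise features of observation $i$ one at a time. Let $f_1,\dots,f_p$ be the resulting martingale differences of $e_i$. These are sums of disjoint families of components of $\Delta_i$. Moreover, $f_j=0$ unless feature $j$ is selected, and $\sum_j\mathbb E[f_j^2\mid\text{training set}]\le1/4$. Put $\tau_i^2=\sum_j\mathbb Ef_j^2$, so that $\tau^2$ is the average of the $\tau_i^2$.

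A component involving at most $L$ observations has degree at most $L$ in the training entries of column $j$. Apply (10) to $f_j$ as a function of those entries, with all other variables fixed. By Lemma 2,
$$
\sum_j\mathbb E(f_j-\Pi f_j)^2\le\sum_j\mathbb E\Big[\min\big\{1,(3/\sqrt\alpha)^L\sqrt{q_j}\big\}f_j^2\Big]\le\frac{\tau_i^2}2+\frac1p.
$$
Thus $\mathbb E(\Pi\Delta_i)^2\ge\sum_j\mathbb E(\Pi f_j)^2\ge\tau_i^2/2-1/p$. ∎

*Proof of Theorem 3.* We may assume $h>0$. Let $G=\Pi F$. Give $n$-tuples of random variables the inner product $\langle x,y\rangle=n^{-1}\sum_i\mathbb E[x_iy_i]$, with norm $|\cdot|$. Set $x_i=\Pi\Delta_i$ and $y_i=D_iG=\Pi D_iF$.

By (4), $|x-y|^2\le\omega$. By Lemma 3, $|x|^2\ge h+\omega$. Therefore $y\ne0$, and
$$
\mathbb E[\bar\Delta G]=\frac1n\sum_i\mathbb E[\Delta_iD_iG]=\langle x,y\rangle\ge\frac{h+|y|^2}2\ge\sqrt h\,|y|.
$$
Each component of $G$ is counted more than $L$ times in $\sum_i\mathbb E(D_iG)^2$, so $\mathbb EG^2\le n|y|^2/L$. Cauchy–Schwarz now gives $\mathbb E\bar\Delta^2\ge hL/n$.

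For the absolute error, let $\phi$ truncate its argument to $[-w,w]$, where $w^2=8\,\mathbb EG^2/h$. We can write $\phi(G)-\phi(\mathbb E_iG)=\lambda_iD_iG$ with $\lambda_i\in[0,1]$. Here $\lambda_i=1$ unless $|G|$ or $|\mathbb E_iG|$ exceeds $w$, an event of probability at most $h/4$. Since $|\Delta_i|\le1$ and $\mathbb E_i\Delta_i=0$,
$$
w\,\mathbb E|\bar\Delta|\ge\mathbb E[\bar\Delta\,\phi(G)]=\frac1n\sum_i\mathbb E[\Delta_i\lambda_iD_iG]\ge\langle x,y\rangle-\frac{\sqrt h}2|y|\ge\frac{\sqrt h}2|y|.
$$
Hence $\mathbb E|\bar\Delta|\ge h\sqrt{L/(32n)}$. ∎

### A.6 Proof of Corollary 2

Every rule predicts a fair sign, so $\tau^2=1/4$. There are at most $(3p)^s$ rules, and the training error of each is an average of $n$ fair Bernoulli variables. The sub-Gaussian maximal inequality gives $\omega\le\sqrt{s\log(3p)/(2n)}\le1/20$. If $C$ is large, then $p\ge40$ and $h\ge1/20$, so Theorem 3 gives the lower bound.

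For the upper bound, the proof of Proposition 1 shows that $\widehat{\mathrm{Err}}$ is at least the training error. The training error is at most $1/2$, because the class is closed under negation. Since $\widehat{\mathrm{Err}}$ has mean $1/2$, we obtain $\mathbb E|\widehat{\mathrm{Err}}-\tfrac12|=2\,\mathbb E(\tfrac12-\widehat{\mathrm{Err}})_+\le2\omega$. ∎
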